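# Separate and Joint Weak\* Lower Semicontinuity of Bivariate Convex Functions

Claude

*Autonomous unpublished manuscript*

We determine the pairs of separable Banach spaces $X,Y$ for which every finite convex function on $X^*\times Y^*$ that is weak\* lower semicontinuous in each variable is jointly weak\* lower semicontinuous. This happens if, and only if, one of the two spaces satisfies an Egorov theorem on slices of its bounded convex sets. For spaces that do not contain $\ell^1$, separable or not, the condition is that one of them be strongly regular. The implication holds for every $Y$ when $X^*$ is $L^\infty$ or any other von Neumann algebra. It fails when both spaces contain $c_0$, and also for a separable pair in which neither does.

*Keywords:* Convex functions, weak\* lower semicontinuity, slices, strong regularity, graph-convex mappings, parametric optimization

*Mathematics Subject Classification:* 49J45, 52A41, 46B22, 90C25

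## Introduction

Let $f:\mathbb R^N\times\mathbb R^M\to\mathbb R\cup\{+\infty\}$ be convex, and suppose that every section $f(\cdot,y)$ is proper and lower semicontinuous. In his study of epi-convergence of bivariate functions, Bagh showed that $f$ is then jointly lower semicontinuous [3, Corollary 1.14]. He deduced a closed graph theorem for graph-convex mappings [3, Theorem 2.4]. Convexity is essential here: by an example of Sierpiński, a separately semicontinuous function on the plane need not even be measurable (see [11]).

What is left of this principle in infinite dimensions? Discontinuous linear functionals show that a hypothesis is needed in each variable. With such a hypothesis, the norm and weak topologies cause no difficulty for finite convex functions (Lemma 1.4(a) below). But on spaces of bounded functions, measures or operators, the topology that provides minimizers is the weak\* topology, and weak\* lower semicontinuity also governs duality gaps [4]. For this topology the principle can fail. On $\ell^1\times\ell^1=c_0^*\times c_0^*$, take
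$$f(u,v)=\sum_n\max\{u_n,v_n\}=\sum_n v_n+\sum_n(u_n-v_n)^+. \tag{1}$$
This function is finite, convex and weak\* lower semicontinuous in each variable. Yet $f(-e_n,-e_n)=-1<f(0,0)$.

Say that $(X,Y)$ is a *Hartogs pair* if every convex function $f:X^*\times Y^*\to\mathbb R$ that is weak\* lower semicontinuous in each variable is jointly weak\* lower semicontinuous. Our main result characterizes the Hartogs pairs of separable spaces. No interaction between the two spaces is involved: it is necessary and sufficient that one of them have a geometric property, which we call the slice Egorov property.

We then identify many Hartogs pairs without assuming separability. Two spaces that do not contain $\ell^1$ form a Hartogs pair exactly when one of them is strongly regular in the sense of [8]. The space $L^1[0,1]$ is not strongly regular, but it forms a Hartogs pair with every Banach space, as does the predual of any von Neumann algebra. These facts and (1) suggest that $c_0$ might be the only obstruction, and we construct a space showing that it is not. The last two sections treat graph-convex mappings, dual norms and parametric minimization.

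We know of no earlier treatment of the weak\* question. For general nonseparable pairs, we obtain only sufficient conditions in each direction.

## 1. The main result

All Banach spaces are real, and complex spaces are regarded as real ones. We write $B_X$ for the closed unit ball of $X$, and $Z=X^*\times Y^*$ with the maximum norm. Functions take values in $\overline{\mathbb R}=\mathbb R\cup\{+\infty\}$. The abbreviation *lsc* refers to the weak\* topology unless the norm is mentioned. Interiors always refer to the norm. A function on $Z$ is *separately lsc* if all its sections $f(\cdot,v)$ and $f(u,\cdot)$ are lsc. We often use the Krein–Šmulian theorem: a convex subset of a dual space is weak\* closed if its intersections with all closed balls are.

Let $C\subset X$ be nonempty, bounded and convex, with support function $\sigma_C$. A *slice* of $C$ is a nonempty intersection of $C$ with an open half-space, that is, a set
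$$S=\{x\in C\mid \langle u,x\rangle>\sigma_C(u)-\beta\},\qquad u\in X^*,\ \beta>0 .$$
We say that $X$ has the *slice Egorov property* if, for every such $C$, every weak\* null sequence $(h_n)$ in $X^*$ and every $\epsilon>0$, there are a slice $S$ of $C$ and functionals $h'_n\in\operatorname{conv}\{h_j\mid j\ge n\}$ such that
$$\sup_S h_n'\le\epsilon\quad\text{for all } n.$$

**Theorem 1.1.** *Let $X$ and $Y$ be Banach spaces.*

(a) *If $X$ is separable and has the slice Egorov property, then $(X,Y)$ is a Hartogs pair.*

(b) *If neither $X$ nor $Y$ has the slice Egorov property, then $(X,Y)$ is not a Hartogs pair.*

*In particular, two separable spaces form a Hartogs pair if, and only if, at least one of them has the slice Egorov property.*

For (a), we show that a failure of joint lower semicontinuity produces a weak\* null net that stays large on every slice of some convex subset of $X$. We do not know this subset in advance, so we exhaust a whole ball by slices. For (b), we couple two bad sequences through a minimization over the simplex of $\ell^1$.

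**Remark 1.2.** The behaviour excluded by the slice Egorov property is related to Deville's average roughness [7] and to the $L$-orthogonal sequences studied in [2]. Here the sequence is weak\* null, and the roughness must survive convex combinations.

**Remark 1.3.** The analogous statement for epi-convergence fails even in Hilbert space. On $\ell^2\times\ell^2$, all sections of $f_n(u,v)=\max\{u_n,v_n\}$ converge to $0$ in the sense of Mosco, while $f_n(-e_n,-e_n)=-1$.

We need four lemmas. Let $\mathcal S$ be the class of finite, sublinear, separately lsc functions on $Z$.

**Lemma 1.4.** *Let $f:Z\to\overline{\mathbb R}$ be convex and separately lsc, with $\operatorname{int}\operatorname{dom}f\ne\emptyset$.*

(a) *The function $f$ is norm continuous on $\operatorname{int}\operatorname{dom}f$. In particular, the members of $\mathcal S$ are Lipschitz.*

(b) *If all members of $\mathcal S$ are lsc, then $f$ is lsc at every point where it is norm lsc.*

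**Proof.** (a) Let $(u_0,v_0)\in\operatorname{int}\operatorname{dom}f$. The two sections through this point are convex and norm lsc. By Baire's theorem, they are bounded above near $u_0$ and $v_0$ respectively. Since
$$f(u_0+u,v_0+v)\le\tfrac12f(u_0+2u,v_0)+\tfrac12f(u_0,v_0+2v),$$
$f$ is bounded above near $(u_0,v_0)$, and hence continuous there.

(b) Let $f$ be norm lsc at $z_0$, and let $\alpha<\beta<f(z_0)$. We must show that $z_0$ is not in the weak\* closure of $\{f\le\alpha\}$, and we may assume that this set is nonempty. Moving slightly from one of its points towards $\operatorname{int}\operatorname{dom}f$ and using (a), we see that $\Sigma=\{f\le\beta\}$ has an interior point. Translate this point to $0$, and let $p$ be the gauge of $\Sigma$.

For $r\ge0$, the set $\{p\le r\}=\bigcap_{s>r}s\Sigma$ has weak\* closed sections. Thus $p\in\mathcal S$, so the norm closure $\{p\le1\}$ of $\Sigma$ is weak\* closed. It does not contain $z_0$. $\square$

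**Lemma 1.5.** *Let $p\in\mathcal S$, $z_0\in Z$ and $c>0$. There is $q\in\mathcal S$ such that $q\le p$ and*
$$p(z_0+a)\le p(z_0)-2c\ \Longrightarrow\ q(a)\le-c .$$

**Proof.** Let $L$ be a Lipschitz constant of $p$, and put
$$q(z)=\inf_{r\ge0}\{p(z+rz_0)-rp(z_0)+rc\}.$$
The expression in braces is sublinear in $(z,r)$, is at least $rc-L\|z\|$, and equals $p(z)$ at $r=0$. Hence $q$ is finite and sublinear, $q\le p$, and the infimum is attained in $[0,2L\|z\|/c]$. The choice $r=1$ gives the stated implication.

Let $u_\alpha\to u$ be a bounded weak\* convergent net with $q(u_\alpha,v)\le\beta$. Along a subnet, the corresponding minimizers converge to some $r$. Since $p$ is Lipschitz,
$$p((u_\alpha,v)+rz_0)-rp(z_0)+rc\le\beta+o(1).$$
The second variable is now fixed, so $q(u,v)\le\beta$. By the Krein–Šmulian theorem, $q(\cdot,v)$ is lsc. The other variable is treated in the same way. $\square$

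**Lemma 1.6.** *If $(X,Y)$ is not a Hartogs pair, there are $p\in\mathcal S$ and a convex set $A\subset B_Z$ such that $0$ is in the weak\* closure of $A$ and $p\le-3$ on $A$.*

**Proof.** By Lemma 1.4, some $p_0\in\mathcal S$ is not lsc. By the Krein–Šmulian theorem, some set $\Sigma=\{p_0\le\alpha\}\cap RB_Z$ has a point $z_0$ in its weak\* closure with $p_0(z_0)>\alpha$. Lemma 1.5, with $2c=p_0(z_0)-\alpha$, gives $q\in\mathcal S$ with $q\le-c$ on $\Sigma-z_0$. Take for $A$ and $p$ suitable positive multiples of $\Sigma-z_0$ and $q$. $\square$

**Lemma 1.7.** *Let $q\in\mathcal S$ and $c>0$. The set*
$$C=\{x\in X\mid\langle u,x\rangle\le q(-u,0)\ \ \forall u\in X^*\}$$
*is nonempty, bounded, closed and convex. If $(h_\alpha,k_\alpha)$ is a bounded weak\* null net with $q(h_\alpha,k_\alpha)\le-c$, then*
$$\liminf_\alpha\ \sup_S h_\alpha\ge c\quad\text{for every slice } S \text{ of } C.$$

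**Proof.** The function $u\mapsto q(-u,0)$ is Lipschitz, sublinear and lsc. Hence $C$ has the stated properties and $\sigma_C(u)=q(-u,0)$.

Let $S$ be the slice given by $u$ and $\beta$. Choose $t>0$ such that $t|\langle h_\alpha,x\rangle|\le\beta$ for all $\alpha$ and all $x\in C$. Estimating separately on $S$ and on $C\setminus S$ gives
$$\sigma_C(u+th_\alpha)\le\sigma_C(u)+t\max\{0,\sup_Sh_\alpha\}.$$
By sublinearity,
$$q(-u,tk_\alpha)\le q(-u-th_\alpha,0)+tq(h_\alpha,k_\alpha)\le\sigma_C(u+th_\alpha)-tc .$$
The lower limit of the left side is at least $q(-u,0)=\sigma_C(u)$. The two inequalities together give the claim. $\square$

**Proof of Theorem 1.1(a).** Suppose that $(X,Y)$ is not a Hartogs pair, and take $p$ and $A$ from Lemma 1.6. Let $L$ be a Lipschitz constant of $p$. Choose a weak\* closed convex neighborhood $V$ of $0$ in $Y^*$ on which $p(0,\cdot)\ge-1$. Since $X$ is separable, there is a sequence $(h_n,k_n)\in A$ with $k_n\in V$ and $h_n\to0$ weak\*.

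For sequences $g,g'$ in $X^*$, write $g'\prec g$ if, for each $N$, all but finitely many terms of $g'$ lie in $\operatorname{conv}\{g_j\mid j\ge N\}$. This relation is reflexive and transitive, and it preserves weak\* convergence to $0$. Every chain $g^1\succ g^2\succ\cdots$ has a lower bound: choose its $n$th term in
$$\bigcap_{i\le n}\operatorname{conv}\{g^i_j\mid j\ge n\},$$
a set that contains all late terms of $g^n$.

We define closed convex sets $C_\gamma$ and weak\* null sequences $h^\gamma$ by recursion on countable ordinals, starting from $C_0=LB_X$ and $h^0=(h_n)$. If $C_\gamma\ne\emptyset$, the slice Egorov property gives a slice $S_\gamma$ of $C_\gamma$ and a sequence $h^{\gamma+1}\prec h^\gamma$ with $\sup_{S_\gamma}h_n^{\gamma+1}\le\frac12$ for all $n$. Put $C_{\gamma+1}=C_\gamma\setminus S_\gamma$. At a limit ordinal, take the intersection of the earlier sets and a lower bound of the earlier sequences.

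A separable metric space has no strictly decreasing $\omega_1$-sequence of closed sets. So the recursion stops at a countable ordinal $\delta$ with $C_\delta=\emptyset$. The sequence $h'=h^\delta$ satisfies
$$\limsup_n\ \sup_{S_\gamma}h'_n\le\tfrac12\qquad\forall\gamma<\delta. \tag{2}$$

After we discard finitely many terms, each $h_n'$ is a convex combination of the $h_j$. The same combination of the $k_j$ gives $k_n'\in V$ with $(h'_n,k'_n)\in A$. Along a subnet, $k'_n$ converges weak\* to some $k\in V$. With $z_0=(0,k)$, we have
$$p\big(z_0+(h_n',k_n'-k)\big)\le-3\le p(z_0)-2 .$$
Apply Lemmas 1.5 and 1.7 with $c=1$. We obtain a nonempty convex set $C$, contained in $C_0$ because $q\le p$, such that
$$\limsup_n\ \sup_Sh_n'\ge1\quad\text{for every slice } S \text{ of } C. \tag{3}$$
Since $C_\delta=\emptyset$, there is a first ordinal whose set does not contain $C$, and it must be a successor $\gamma+1$. Then $C\cap S_\gamma$ is a slice of $C$, and (2) contradicts (3). $\square$

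**Proof of Theorem 1.1(b).** After rescaling, the hypothesis on $X$ gives a nonempty bounded convex set $C$ and a weak\* null sequence $(h_n)$ with the following property. For every slice $S$ of $C$ there is $N$ such that $\sup_Sh\ge1$ for all $h\in\operatorname{conv}\{h_j\mid j\ge N\}$.

For $s\in\ell^1$ put $Hs=\sum s_nh_n$ and $m(s)=\sum s_n$. Let
$$\Delta=\{s\in\ell^1\mid s\ge0,\ m(s)\le1\}.$$
This set is compact and metrizable for coordinatewise convergence. The map $H:\Delta\to X^*$ is weak\* continuous, because $(\langle h_n,x\rangle)_n\in c_0$ for each $x$.

Given $u\in X^*$ and $\eta>0$, apply the property above to the slice given by $u$ and $\eta$. We obtain $N$ such that
$$\sigma_C(u+Hr)\ge\sigma_C(u)+m(r)-\eta\quad\text{for all } r\in\Delta \text{ supported in } [N,\infty). \tag{4}$$
This holds first for finitely supported $r$, and then for all such $r$ by norm continuity.

We claim that, for each $u$, the function
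$$\Phi_u(s)=\sigma_C(u+Hs)-m(s)$$
is lower semicontinuous on $\Delta$. It is Lipschitz on $\ell^1$, say with constant $\Lambda$. Let $s^i\to s$ in $\Delta$, and let $\eta>0$. Choose $N$ such that (4) holds at the point $u+Hs$ and $\sum_{n\ge N}s_n<\eta$. Let $r^i$ be the restriction of $s^i$ to $[N,\infty)$. For large $i$ we have $\|s^i-s-r^i\|_1<\eta$, and therefore
$$\Phi_u(s^i)\ge\Phi_u(s+r^i)-\Lambda\eta\ge\Phi_u(s)-(1+\Lambda)\eta .$$
This proves the claim.

Let $D\subset Y$, $(k_n)$ and $K:\ell^1\to Y^*$ be the corresponding objects for $Y$. Discard the first terms of both sequences so that, by (4),
$$\sigma_C(Hs)\ge m(s)-\tfrac14,\qquad\sigma_D(Ks)\ge m(s)-\tfrac14\qquad\forall s\in\Delta. \tag{5}$$
Define
$$f(u,v)=\inf_{s\in\Delta}\{\sigma_C(u+Hs)+\sigma_D(v+Ks)-m(s)\}.$$
This function is finite and convex. For fixed $u$, the expression in braces is $\Phi_u(s)+\sigma_D(v+Ks)$, which is lsc in $(v,s)$. Since $\Delta$ is compact, $f(u,\cdot)$ is lsc. By symmetry, so is $f(\cdot,v)$.

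Finally, (5) gives $f(0,0)\ge-\frac12$, while the choice $s=e_n$ gives $f(-h_n,-k_n)\le-1$. So $f$ is not lsc at the origin. $\square$

By (1) and part (a), the space $c_0$ does not have the slice Egorov property. Hence one test space is enough.

**Corollary 1.8.** *For a separable Banach space $X$, the following are equivalent:*

(i) *$X$ has the slice Egorov property;*

(ii) *$(X,X)$ is a Hartogs pair;*

(iii) *$(X,c_0)$ is a Hartogs pair;*

(iv) *$(X,Y)$ is a Hartogs pair for every Banach space $Y$.*

**Corollary 1.9.** *Let $X_1,\dots,X_d$ be separable. Every finite convex function on $X_1^*\times\cdots\times X_d^*$ that is lsc in each variable is lsc if, and only if, at most one $X_i$ fails the slice Egorov property.*

**Proof.** For sufficiency, start with the exceptional variable, if there is one, and adjoin the others one at a time using Theorem 1.1(a). For necessity, use Theorem 1.1(b) in two of the variables. $\square$

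Lemma 1.4 also allows infinite values.

**Corollary 1.10.** *Let $(X,Y)$ be a Hartogs pair, and let $f:Z\to\overline{\mathbb R}$ be convex and separately lsc, with $\operatorname{int}\operatorname{dom}f\neq\emptyset$. Then $f$ is lsc at every point of $\operatorname{int}\operatorname{dom}f$. If $f$ is norm lsc, then it is lsc everywhere.*

## 2. Strongly regular spaces

A Banach space is *strongly regular* if each of its nonempty bounded closed convex sets has convex combinations of slices of arbitrarily small diameter [8]. Every space with the Radon–Nikodým property is strongly regular. We will use two known facts about a bounded closed convex set $C$.

* Every nonempty relatively weakly open subset of $C$ contains a convex combination of slices of $C$. This is Bourgain's lemma [8, Lemma II.1].
* If $C$ lies in a separable space that does not contain $\ell^1$, its weak topology has a countable $\pi$-base [1, Theorem 2.22]. That is, there are nonempty relatively weakly open sets $V_1,V_2,\dots$ such that every nonempty relatively weakly open subset of $C$ contains one of them.

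**Theorem 2.1.** *Let $X$ and $Y$ be Banach spaces, not necessarily separable.*

(a) *If $X$ is strongly regular, then $(X,Y)$ is a Hartogs pair.*

(b) *If neither space contains a copy of $\ell^1$, then $(X,Y)$ is a Hartogs pair if, and only if, $X$ or $Y$ is strongly regular.*

**Lemma 2.2.** *If $(X,Y)$ is a Hartogs pair, so is $(X_0,Y_0)$ for all closed subspaces $X_0\subset X$ and $Y_0\subset Y$.*

**Proof.** Let $R:Z\to X_0^*\times Y_0^*$ be the restriction map. If $f$ is finite, convex and separately lsc, so is $f\circ R$, which is therefore lsc. By the Hahn–Banach theorem, the part of $\{f\le\alpha\}$ in the ball of radius $r$ is $R(\{f\circ R\le\alpha\}\cap rB_Z)$. This set is weak\* compact, and the Krein–Šmulian theorem applies. $\square$

In the next lemma, the use of an operator on $L^1$ to detect the failure of strong regularity follows the approach of [8].

**Lemma 2.3.** *If $X$ is not strongly regular and does not contain $\ell^1$, then some separable closed subspace of $X$ fails the slice Egorov property.*

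**Proof.** *Step 1: an operator on $L^1$.* Choose $c>0$ and a nonempty closed convex set $D\subset B_X$ all of whose convex combinations of slices have diameter greater than $8c$. By Bourgain's lemma, the same bound holds for convex combinations of nonempty relatively weakly open subsets of $D$. Thus, for any convex weights $\theta_1,\dots,\theta_m$, each $(x_i)\in D^m$ lies in the weak closure of
$$\Big\{(x_i')\in D^m\ \Big|\ \big\|\textstyle\sum_i\theta_i(x_i'-x_i)\big\|>4c\Big\}.$$
By Mazur's theorem, it lies in the norm closed convex hull of this set.

Start from a point $M_0\in D$, and apply this observation repeatedly to the values of $M_{n-1}$, weighted by their probabilities. We obtain finite probability spaces $\Omega_n$, with positive point masses, and maps $M_n:\Omega_1\times\cdots\times\Omega_n\to D$. On the product $(\Omega,P)$ of all the $\Omega_n$, they satisfy
$$\|\mathbb E[M_n\mid\omega_1,\dots,\omega_{n-1}]-M_{n-1}\|\le c2^{-n},$$
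$$\|\mathbb E[M_n\mid\omega_n=j]-\mathbb EM_{n-1}\|>4c\qquad\forall j\in\Omega_n .$$
By the first estimate, $Tg=\lim_n\mathbb E[gM_n]$ exists when $g$ depends on finitely many coordinates. It extends to an operator $T:L^1(P)\to X$ with $\|T\|\le1$. From now on, replace $X$ by the closure of the range of $T$, which is separable.

Let $g_{n,j}$ be the indicator of $\{\omega_n=j\}$, normalized to have integral one. The two estimates give $\|T(g_{n,j}-1)\|>2c$. For $\psi\in L^\infty(P)$, Bessel's inequality gives $\mathbb E[\psi\mid\omega_n]\to\mathbb E\psi$ in $L^2$. Applying this to finitely many $\psi$ at once, we see that $1$ is in the weak closure of the $g_{n,j}$.

So there are a net of probability densities $g_\alpha\to1$ weakly and functionals $u_\alpha\in B_{X^*}$ with $\langle u_\alpha,T(g_\alpha-1)\rangle>2c$. Pass to a universal subnet, let $\bar u$ be the weak\* limit of $u_\alpha$, and put $h_\alpha=u_\alpha-\bar u$. Then $h_\alpha\to0$ weak\*, $\|h_\alpha\|\le2$, and $\lim_\alpha\langle h_\alpha,Tg_\alpha\rangle\ge2c$.

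*Step 2: a set on whose slices the net stays large.* For $P(E)>0$ put
$$s(E)=\lim_\alpha\ \operatorname{ess\,sup}_E T^*h_\alpha\le 2 .$$
Since $\int_Eg_\alpha\to P(E)$, every finite partition of $\Omega$ into sets of positive measure satisfies
$$\sum_EP(E)s(E)\ge2c. \tag{6}$$
Hence there is a set $E_0$ of positive measure such that $s(E)\ge c$ for all $E\subset E_0$ of positive measure. Otherwise, a maximal disjoint family of sets with $s(E)<c$ would cover almost all of $\Omega$. A large finite subfamily, together with the remainder, would then violate (6).

Let $C$ be the closure of the image under $T$ of the probability densities supported in $E_0$. If $S=\{x\in C\mid\langle u,x\rangle>\beta\}$ is nonempty, then $E=E_0\cap\{T^*u>\beta\}$ has positive measure, and $S$ contains the image of every density supported in $E$. Hence $\lim_\alpha\sup_Sh_\alpha\ge c$. By Bourgain's lemma,
$$\lim_\alpha\ \sup_Vh_\alpha\ge c\quad\text{for every nonempty relatively weakly open } V\subset C. \tag{7}$$

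*Step 3: a sequence.* Let $(V_N)$ be a countable $\pi$-base of $C$, and let $(x_i)$ be dense in $X$. Choose $h_1,h_2,\dots$ from the net so that $|\langle h_n,x_i\rangle|\le1/n$ for $i\le n$, and
$$V_N\cap\{h_N>c/2\}\cap\cdots\cap\{h_n>c/2\}\ne\emptyset\qquad\forall N\le n .$$
At each stage, this only requires (7) for finitely many open sets. The sequence $(h_n)$ is weak\* null. Every slice $S$ of $C$ contains some $V_N$, and then $\sup_Sh>c/2$ for all $h\in\operatorname{conv}\{h_j\mid j\ge N\}$. $\square$

**Proof of Theorem 2.1.** (a) Suppose that $(X,Y)$ is not a Hartogs pair. Apply Lemma 1.7 to the function $p$ of Lemma 1.6 and a weak\* null net in $A$. Every convex combination $W$ of slices of the resulting set $C$ satisfies $\liminf_\alpha\sup_Wh_\alpha\ge3$. Since $\|h_\alpha\|\le1$ and $h_\alpha\to0$ at each point of $W$, the diameter of $W$ is at least $3$. So $X$ is not strongly regular.

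(b) Sufficiency is (a). If neither space is strongly regular, combine Lemma 2.3, Theorem 1.1(b) and Lemma 2.2. $\square$

## 3. Convex functions on $L^\infty$ and on operator algebras

Strong regularity is not necessary when $\ell^1$ is present. Recall that $X$ is *$L$-embedded* if $X^{**}=X\oplus_1X_s$ for some subspace $X_s$. An example is the predual $L^1/H_0^1$ of $H^\infty$ [9, Chapter IV].

**Theorem 3.1.** *Suppose that $X$ is isomorphic to a closed subspace of one of the following:*

(i) *the predual of a von Neumann algebra, for instance any space $L^1(\mu)$;*

(ii) *a separable $L$-embedded space.*

*Then $(X,Y)$ is a Hartogs pair for every Banach space $Y$.*

Both cases follow from a flatness property of the dual ball. The device of working at a near maximizer on a flat ball goes back to Day [5].

**Lemma 3.2.** *Let $B_0$ be weak\* dense in $B_{X^*}$. Assume that, for each $w\in B_0$ and each convex set $A_1\subset B_{X^*}$ with $0$ in its weak\* closure, there are a sequence $h_n\in A_1$ and a sequence $w_N\to w$ weak\* such that*
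$$\limsup_n\|w_N-h_n\|\le1\qquad\forall N. \tag{8}$$
*Then $(X,Y)$ is a Hartogs pair for every $Y$.*

**Proof.** Suppose not, and take $p$ and $A$ from Lemma 1.6. Let $M=\sup_{B_{X^*}}p(\cdot,0)\geq 0$. Since $p(\cdot,0)$ is lsc, some $w\in B_0$ has $p(w,0)>M-1$. Choose a weak\* closed convex neighborhood $V$ of $0$ in $Y^*$ on which $p(w,\cdot)>M-1$.

Apply the hypothesis to the projection $A_1$ of $A\cap(X^*\times V)$ on $X^*$. Choose $k_n\in V$ with $(h_n,k_n)\in A$, and let $k\in V$ be a weak\* cluster point of $(k_n)$. Then
$$p(w_N,k_n)\le p(w_N-h_n,0)+p(h_n,k_n)\le M\|w_N-h_n\|-3 .$$
Lower semicontinuity in the second variable gives $p(w_N,k)\le M-3$. Lower semicontinuity in the first then gives $p(w,k)\le M-3$, contrary to the choice of $V$. $\square$

**Proof of Theorem 3.1.** By Lemma 2.2, we may assume that $X$ is itself one of the listed spaces. We verify the hypothesis of Lemma 3.2.

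(i) The argument is a form of the noncommutative Egorov theorem [13, Section II.4]. Let $\mathcal M=X^*$. Let $B_0$ consist of those $w\in B_{\mathcal M}$ with $w=ewe$, where $e$ is the support of some normal state $\omega$. These supports increase to $1$, so $B_0$ is weak\* dense in the ball.

Fix such $w,e,\omega$ and a set $A_1$. The weak\* and $\sigma$-strong\* closures of a convex set coincide [13, Theorem II.2.6]. So there are $h_n\in A_1$ such that the elements $c_n=e(h_n^*h_n+h_nh_n^*)e$ satisfy $\omega(c_n)\le4^{-n}$. Put
$$b_m=e+\sum_{n=1}^m2^nc_n .$$
Then $\omega(b_m)\le2$, and the inverses $b_m^{-1}$ in $e\mathcal Me$ decrease to some $a\ge0$. From $2^nc_n\le b_n$ we get
$$\|c_n^{1/2}ac_n^{1/2}\|\le\|c_n^{1/2}b_n^{-1}c_n^{1/2}\|\le2^{-n}.$$
Let $e_N$ be the spectral projection of $a$ for $[1/N,1]$. Since $e_N\le Na$,
$$\max\{\|h_ne_N\|^2,\|e_Nh_n\|^2\}\le\|e_Nc_ne_N\|\le N2^{-n}. \tag{9}$$
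The projection $e'=e-\sup_Ne_N$ satisfies $e'ae'=0$. By the Cauchy–Schwarz inequality,
$$\omega(e')^2\le\omega(e'b_m^{-1}e')\,\omega(b_m)\to0 .$$
As $\omega$ is faithful on $e\mathcal Me$, it follows that $e_N\uparrow e$. Thus $w_N=e_Nwe_N\to w$ weak\*. By (9), for fixed $N$,
$$\|w_N-h_n\|\le\|e_Nwe_N-(1-e_N)h_n(1-e_N)\|+o(1)\le1+o(1).$$

(ii) The induction below is modelled on constructions of Pfitzner [12]. We have $X^{***}=X_s^\perp\oplus_\infty X^\perp$. Let $Q$ be the projection onto the first summand, and note that $Q\zeta$ agrees with $\zeta$ on $X$.

Fix $w\in B_{X^*}$ and a set $A_1$. The weak\* closure of $A_1$ in $X^{***}$ contains some $\varphi\in X^\perp$. Let $(x_i)$ be dense in $X$, and put
$$U_N=\{u\in B_{X^*}\mid|\langle u-w,x_i\rangle|<1/N\text{ for } i\le N\}.$$
We construct $h_n\in A_1$ and $w_{N,n}\in U_N$, for $N\le n$, such that
$$\|w_{N,n}-h_j\|<1+1/j\qquad(N\le j\le n). \tag{10}$$

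Suppose this has been done up to $n-1$, and set $w_{n,n-1}=w$. Let $G$ be the convex set of arrays $(u_N-h_j)_{1\le N\le j\le n}$, where $u_N\in U_N$ and $h_n\in A_1$ vary while $h_1,\dots,h_{n-1}$ stay fixed. Give the arrays $(\zeta_{N,j})$ the norm $\max\|\zeta_{N,j}\|/(1+1/j)$.

By Goldstine's theorem, the weak\* closure of $G$ in the bidual contains the array obtained from $u_N=Qw_{N,n-1}$ and $h_n=\varphi$. This array has norm less than $1$, because the $\ell^\infty$ decomposition gives
$$\|Qw_{N,n-1}-h_j\|\le\max\{\|w_{N,n-1}-h_j\|,1\}\quad(j<n),\qquad\|Qw_{N,n-1}-\varphi\|\le1 .$$
By the Hahn–Banach theorem, $G$ itself contains an array of norm less than $1$. This is (10).

Finally, let $w_N$ be a weak\* cluster point of $(w_{N,n})_n$. Then $w_N\to w$ weak\*, and (10) implies (8). $\square$

A functional $\rho$ on bounded random vectors has the *Fatou property* if $\rho(u)\le\liminf\rho(u_n)$ whenever $(u_n)$ is uniformly bounded and converges to $u$ almost surely. For convex $\rho$, this is equivalent to being lsc, since a convex subset of $L^\infty$ is weak\* closed exactly when it is closed under such limits (see [6]). Applying Theorem 3.1 one variable at a time gives the following result, in which no monotonicity is assumed.

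**Corollary 3.3.** *On any probability space, a convex functional $\rho:(L^\infty)^d\to\mathbb R$ has the Fatou property if it has this property in each variable separately.*

## 4. The role of $c_0$

Example (1) and Lemma 2.2 give the following.

**Proposition 4.1.** *If both $X$ and $Y$ contain a copy of $c_0$, then $(X,Y)$ is not a Hartogs pair.*

This covers functions of two measures on infinite compact spaces, and functions of two trace class operators on an infinite dimensional Hilbert space. A space with an unconditional basis and no copy of $c_0$ is isomorphic to a separable dual [10, Sections 1.b, 1.c], and so is strongly regular. Hence the converse of Proposition 4.1 holds for spaces with unconditional bases. In general it is false.

**Theorem 4.2.** *There is a separable Banach space $X$, containing no copy of $c_0$, such that $(X,X)$ is not a Hartogs pair.*

**Proof.** Let $J\subset c_0$ be the James space, with the quadratic variation norm. Its unit vectors form a shrinking basis, and $J^{**}$ is separable [10, Example 1.d.2]. The coordinate functionals have norm at most $1$, and $\|1_I\|_J\le2$ for every finite interval $I$. The space $\ell^1(J)$ embeds in the separable dual $\ell^1(J^{**})$, so it does not contain $c_0$.

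*The space.* Let $\mathcal T$ be the tree of finite sequences $t=(I_1,\dots,I_m)$, $m\ge0$, of nonempty finite intervals $I_1<\cdots<I_m$ of $\mathbb N$. We call $|t|=m$ the level of $t$, and write $t|l$ for its first $l$ terms. Let $X_{00}$ be the space of finitely supported families $z=(z_t)_{t\in\mathcal T}$ in $J$. Define $x_t\in X_{00}$ to have the entry $1_{I_{l+1}}$ at the node $t|l$ for each $l<|t|$, and $0$ elsewhere.

A family $u=(u_t)$ in $J^*$ acts on $X_{00}$ by $\langle u,z\rangle=\sum_t\langle u_t,z_t\rangle$. Put
$$\mathcal U=\{u\mid\|u_t\|\le1\text{ and }|\langle u,x_t\rangle|\le1\ \ \forall t\},\qquad\|z\|=\sup_{u\in\mathcal U}\langle u,z\rangle .$$
A family supported on one level, with entries of norm at most $\frac12$, belongs to $\mathcal U$. Hence, for each $m$,
$$\tfrac12\sum_{|t|=m}\|z_t\|_J\le\|z\|\le\sum_t\|z_t\|_J. \tag{11}$$
Let $X$ be the completion of $X_{00}$. It is separable, and $\|x_t\|\le1$ for all $t$.

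*The slice Egorov property fails.* Put $\langle h_n,z\rangle=\sum_tz_t(n)$. The intervals of each node are disjoint, so $\langle h_n,x_t\rangle\in\{0,1\}$ and $h_n\in\mathcal U$. The sequence $(h_n)$ tends to $0$ on $X_{00}$, and so is weak\* null.

A slice $S$ of $\operatorname{conv}\{x_t\mid t\in\mathcal T\}$ contains some $x_t$. Restrict the functional that defines $S$ to the copy of $J$ at $t$. Since the basis of $J$ is shrinking, the values of this restriction at $1_{[N,j]}$ tend to $0$ as $N\to\infty$, uniformly in $j\ge N$. Thus, for some $N$, we have $x_{(t,[N,j])}\in S$ for all $j\ge N$. Each $h\in\operatorname{conv}\{h_n\mid n\ge N\}$ equals $1$ at these points when $j$ is large. So $X$ fails the slice Egorov property, and Theorem 1.1(b) applies.

*There is no copy of $c_0$.* Let $P_m$ be the restriction to the levels below $m$. By (11), $P_m$ is bounded and its range embeds in $\ell^1(J)$. Suppose that a normalized sequence $(y_k)$ is equivalent to the basis of $c_0$. In a space without $c_0$, every weakly unconditionally Cauchy series converges (Bessaga–Pełczyński, see [10, Section 2.e]). So $P_my_k\to0$ for each $m$.

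By passing to a subsequence and making a summable perturbation, we may assume the following. Each $y_k$ belongs to $X_{00}$, has norm greater than $\frac12$, and is supported on the levels in $[m_k,m_{k+1})$, where $m_1<m_2<\cdots$. Moreover,
$$\sup_n\ \max_{\varepsilon_k=\pm1}\Big\|\sum_{k\le n}\varepsilon_ky_k\Big\|<\infty. \tag{12}$$

Each $P_mx_t$ is again one of the vectors $x_{t'}$. Hence the restriction of a member of $\mathcal U$ to the levels in $[m_k,m_{k+1})$ belongs to $2\mathcal U$. So there is $u^k\in\mathcal U$, supported on these levels, with $\langle u^k,y_k\rangle>\frac14$.

For $|s|=m_k$, let $u^{k,s}$ be the part of $u^k$ on $s$ and its descendants. For each $t$, at most one of these parts is nonzero at $x_t$, so their signs can be changed independently without leaving $\mathcal U$. We may therefore assume that
$$a_{k,s}=\langle u^{k,s},y_k\rangle\ge0,\qquad\sum_sa_{k,s}>\tfrac14 .$$

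Fix $n$, put $\delta=1/(2\sqrt n)$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent symmetric signs. Define $v^0=0$ and
$$v^k=v^{k-1}+\delta\varepsilon_k\sum_{|s|=m_k}\chi_{k,s}u^{k,s},$$
where $\chi_{k,s}=1$ if $|\langle v^{k-1},x_s\rangle|\le1$, and $\chi_{k,s}=0$ otherwise.

If $t$ extends a node $s$ of level $m_k$, then $\langle v^{k-1},x_t\rangle=\langle v^{k-1},x_s\rangle$. So the value at $x_t$ changes only when its modulus is at most $1$, and then by at most $\delta$. The entries of $v^n$ have norm at most $\delta$. Thus $v^n\in2\mathcal U$.

For each $s$, the sequence $\langle v^k,x_s\rangle$ is a martingale with increments bounded by $\delta$. Its second moments are at most $n\delta^2=\frac14$, so $\mathbb E\chi_{k,s}\ge\frac34$ by Chebyshev's inequality. It follows that
$$2\,\mathbb E\Big\|\sum_{k\le n}\varepsilon_ky_k\Big\|\ge\mathbb E\Big\langle v^n,\sum_{k\le n}\varepsilon_ky_k\Big\rangle=\delta\sum_{k\le n}\sum_sa_{k,s}\,\mathbb E\chi_{k,s}\ge\frac{3\sqrt n}{32}.$$
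This contradicts (12). $\square$

## 5. Set-valued analysis

The preceding results decide when the closed graph theorem of [3] has a weak\* counterpart for graphs with interior. They also decide when dual norms can be recognized one variable at a time.

**Theorem 5.1.** *For Banach spaces $X$ and $Y$, the following are equivalent:*

(i) *$(X,Y)$ is a Hartogs pair.*

(ii) *If $S:X^*\rightrightarrows Y^*$ has a norm closed convex graph with nonempty interior, and all the sets $S(u)$ and $S^{-1}(v)$ are weak\* closed, then $\operatorname{gph}S$ is weak\* closed.*

(iii) *Every separately lsc equivalent norm on $X^*\times Y^*$ is the dual of an equivalent norm on $X\times Y$.*

**Proof.** For (i)$\Rightarrow$(ii), apply Corollary 1.10 to the indicator function of the graph. For (ii)$\Rightarrow$(iii), regard the unit ball as a graph. It is then weak\* closed, so the norm is a dual norm.

Suppose that (i) fails, and take $p$ and $A$ from Lemma 1.6. Fix $z_0$ with $\|z_0\|=1$ and a weak\* continuous linear functional $\ell$ with $\ell(z_0)=\lambda$. The function
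$$F(z)=\max\{p(z-z_0)+\ell(z),\ p(-z-z_0)-\ell(z),\ \|z\|\}$$
is even, convex, norm continuous and separately lsc, and $F(z_0)\ge\lambda$. If $\lambda$ is large, then $F(0)<\lambda-1$, and $F(z_0+a)\le\lambda-1$ for all $a\in A$ with $|\ell(a)|\le1$.

Hence $\{F\le\lambda-1\}$ is the unit ball of a separately lsc equivalent norm. The point $z_0$ lies in the weak\* closure of this ball but not in the ball, so (iii) fails. $\square$

**Remark 5.2.** Unlike in [3, Theorem 2.4], a full domain cannot replace the interior in (ii). Let $X=Y$ be nonreflexive, let $\xi\in X^{**}\setminus X$, and let $u_0\ne0$ satisfy $\langle\xi,u_0\rangle=0$. Then $u\mapsto u+\langle\xi,u\rangle u_0$ is an isomorphism of $X^*$ whose graph is not weak\* closed.

## 6. Convex parametric minimization

Let $f:Z\to\mathbb R$ be convex and separately lsc, and let $U\subset X^*$ be nonempty, convex and weak\* compact. Consider the value function
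$$\pi(v)=\min_{u\in U}f(u,v).$$
The dual problem with multipliers in the predual $Y$ has the value
$$d(v)=\sup_{y\in Y}\ \inf_{u\in U,\ v'\in Y^*}\{f(u,v')-\langle v'-v,y\rangle\}.$$

**Theorem 6.1.** *The equality $\pi=d$ holds for all such $f$ and $U$ if, and only if, $(X,Y)$ is a Hartogs pair.*

**Proof.** The function $\pi$ is finite and convex, and $d$ is its biconjugate for the pairing of $Y^*$ with $Y$. By the Fenchel–Moreau theorem, $\pi=d$ exactly when $\pi$ is lsc. For a Hartogs pair, $f$ is lsc, and then so is $\pi$ because $U$ is compact.

Conversely, suppose that $(X,Y)$ is not a Hartogs pair, and take $f=p$ and $A$ from Lemma 1.6. Let $W$ be a weak\* closed convex neighborhood of $0$ in $X^*$ on which $f(\cdot,0)\ge-1$, and put $U=W\cap B_{X^*}$. Then $\pi(0)\ge-1$, while $\pi(k)\le-3$ whenever $(h,k)\in A$ and $h\in W$. These points $k$ accumulate weak\* at $0$, so $\pi$ is not lsc. $\square$

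In particular, problems of this form have no duality gap when either the decisions or the parameters lie in $L^\infty=(L^1)^*$. When both are measures on infinite compact spaces, some of them do.
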